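# THE DISCRETE LP-TYPE MODEL WITHOUT THE VIOLATION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman proved that fixed-dimensional discrete LP-type (DLP-type) problems are solvable in randomized linear time if they satisfy an additional axiom, the violation condition. We remove this axiom. Consider a DLP-type problem with $N$ elements in which locality holds at all values and the demand and supply bases of all subproblems have given size bounds adding up to $k$. We find its value and a basis with at most $7kN$ violation tests in expectation. The expected number of basis computations, which are assumed to report values, is polylogarithmic for fixed $k$. With unit-cost primitives the expected time is $O(kN)+e^{O(\sqrt{k\log k})}$, and basis regularity is not needed. For problems of the form $\min_s\max_d f(d,s)$ we also dispense with locality and with all assumptions on subproblems. If at most $\kappa$ constraints certify the optimal value, for a given $\kappa$, a Monte Carlo algorithm computes this value in time $O(\kappa N+\kappa^{O(1)})$. Thus a bounded Helly number over an explicitly listed point set, together with constant-time membership tests, suffices for a randomized linear time intersection test.

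**Key words.** LP-type model, DLP-type model, Helly-type theorems, randomized algorithms

**AMS subject classifications.** 68Q25, 68W20, 52A35, 52B55

## 1. Introduction.

### 1.1. Helly-type theorems and the two optimization models.

The LP-type model of Sharir and Welzl [17] isolates the properties of linear programming that permit linear time algorithms in fixed dimension [3, 14]. Amenta [1] showed how to obtain such problems from Helly-type theorems.

Halman [9] built a parallel theory for discrete problems. A *DLP-type problem* has a set $D$ of $n$ demand elements, which raise the objective value, and a set $S$ of $m$ supply elements, which lower it. Fixing either side leaves an LP-type problem on the other, of dimension at most $k_D$ or $k_S$, respectively. Throughout, $N=n+m$ and $k=k_D+k_S$. His main algorithmic result is the following, where $t_v$ and $t_b$ are the costs of a violation test and a basis computation.

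THEOREM 1.1 (Theorem 5.4 in [9]). *A fixed-dimensional DLP-type problem that satisfies the violation condition is solvable in expected time $O(Nt_v+\sqrt n\,\log m\;t_b)$.*

The *violation condition* (VC) says that if two nested subproblems have the same value, then every element that changes the value of the smaller one also changes the value of the larger one.

The VC fails in very simple cases. Take the discrete 1-center problem on the line, with the lexicographic objective (radius, center). The client sets $\{1\}$ and $\{-1,1\}$ have the same value when the only site is $0$. The site $1/2$ improves the first value and not the second. The general passage from discrete Helly theorems to DLP-type problems in [9, section 8] does not provide the VC. In the applications [9, sections 9 and 10.2] it is obtained case by case, by adding coordinates to the objective.

### 1.2. Our contribution.

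**1. All fixed-dimensional DLP-type problems.** We prove that linear time does not require the VC (Theorem 4.2). Our Las Vegas algorithm makes at most $7kN$ violation tests in expectation. With unit-cost primitives its expected time is $O(kN)+e^{O(\sqrt{k\log k})}$. By comparison, the analysis in [9] gives a leading term of $O(k_Dn+k_Dk_Sm)$ tests under the VC.

Like that analysis, ours uses locality at all values and the dimension bounds for all subproblems. We also let a basis computation report its value. These conventions are discussed in section 2.

*Table 1.1. Algorithms that use a linear number of violation tests.*

| | Needs the VC | Basis computations, $k$ fixed | Dependence on $k$ |
|---|---|---|---|
| [9, Theorem 5.4] | yes | $O(\sqrt n\log m)$ | exponential |
| [9, Theorem 5.5] | yes | $O(\sqrt{nm}\log n\log m)$ | subexponential if basis regular |
| Theorem 4.2 | no | $(\log N)^{O(1)}$ | subexponential |

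**2. Minimax problems with a small certificate.** Suppose the objective is $\min_{s\in S}\max_{d\in D}f(d,s)$, where $f$ can be evaluated in constant time. Here we need an assumption only on the instance itself. If at most $\kappa$ demand elements already force the optimal value, for a given $\kappa$, we compute this value with probability at least $2/3$ in time $O(\kappa N+\kappa^{O(1)})$ (Theorem 6.4). If they also force the first optimal $s$, we find it without error in the same expected time, and $\kappa$ need not be known (Theorem 6.5).

**3. Lower bounds.** The term $\kappa N$ is necessary when $\kappa\le\min\{n,m\}$. For $n=\Theta(m)$ and $N$ large compared with $k$, the order $kN$ of the number of tests is optimal among Las Vegas algorithms that apply the primitives to $o(N/k)$ distinct pairs of sets (section 7).

### 1.3. Related work.

Adding violators to a random sample is Clarkson's method [3]. Gärtner, Matoušek, Rüst, and Škovroň [8] extended it to violator spaces. That framework requires all bases of a subproblem to have the same violators, which can fail without the VC. The obstacle is caused by ties, and breaking ties in an abstract problem may increase its dimension [15].

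Barba and Mulzer [2] alternate Clarkson-type reductions on the two sides of one geometric problem in general position: intersecting a convex hull with an intersection of halfspaces. Our algorithm enlarges both sides at once, as in the double oracle method for games [16]. The new steps are Lemmas 3.2 and 3.3, which give progress and termination in the presence of ties.

For $\kappa=1$, our minimax problem includes finding a strict saddlepoint of a matrix that has one. This takes linear time, by the randomized algorithm of Dallant et al. [5] or the deterministic algorithm of Dallant [4]. Maiti et al. [13] treat mixed equilibria of bounded support with a near-linear number of queries.

For general $\kappa$, the decision version is a set cover problem with membership queries. Khanna, Padaki, and Waingarten [12] approximate such a cover within a logarithmic factor using $\kappa N(\log N)^{O(1)}$ queries. Section 6 has no logarithmic factors, at the price of an additive $\kappa^{O(1)}$, and handles the optimization version directly. It borrows sampled greedy covering from [12], element sampling as used in [11], and the early elimination of poor candidates from bandit algorithms [6].

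**Organization of the paper.** Section 2 fixes the model and treats small instances. Section 3 proves the structural lemmas, and section 4 gives the algorithm. Section 5 applies it to lexicographic-discrete Helly theorems. Section 6 deals with minimax problems, and section 7 with lower bounds.

## 2. Literature review and conventions.

### 2.1. LP-type and DLP-type problems.

We write $G+h$ and $G-h$ for adding and deleting an element. Let $\Lambda$ be a totally ordered set and $H$ a finite set. A function $\alpha:2^H\to\Lambda$ is *LP-type* if, for all $F\subseteq G\subseteq H$ and $h\in H$, it satisfies

1. *monotonicity:* $\alpha(F)\le\alpha(G)$;
2. *locality:* $\alpha(F)=\alpha(G)<\alpha(G+h)$ implies $\alpha(F)<\alpha(F+h)$.

A *basis* of $G$ is an inclusion-minimal subset of $G$ with value $\alpha(G)$. The *dimension* is the largest size of a basis. For $F\subseteq G$,

$$\alpha(F)<\alpha(G)\quad\Longrightarrow\quad\alpha(F)<\alpha(F+h)\ \text{ for some }h\in G. \tag{2.1}$$

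Indeed, add the elements of $G$ to $F$ one at a time and apply locality at the first increase.

DEFINITION 2.1 (after [9]). *Let $D,S$ be disjoint finite sets and let $\omega:2^D\times2^S\to\Lambda$. The triple $(D,S,\omega)$ is a $(k_D,k_S)$-dimensional DLP-type problem, where $k_D,k_S\ge1$, if*

1. *for every $Y\subseteq S$, the function $\omega(\cdot,Y)$ is LP-type of dimension at most $k_D$;*
2. *for every $X\subseteq D$, the function $\omega(X,\cdot)$ is LP-type of dimension at most $k_S$ for the reversed order on $\Lambda$.*

Exchanging $D$ with $S$ and reversing the order preserves the definition. We call this *duality*. Every *pair* $(X,Y)$, with $X\subseteq D$ and $Y\subseteq S$, defines a subproblem with the same dimension bounds.

A *d-basis* of $(X,Y)$ is a basis of $X$ for $\omega(\cdot,Y)$. An *s-basis* is defined dually. A *basis* of $(X,Y)$ is a pair $(B,C)$ consisting of any d-basis and any s-basis. The *violators* of a pair $P=(B,C)$ are the members of

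$$V_D(P)=\{d\in D:\omega(B+d,C)>\omega(P)\},\qquad V_S(P)=\{s\in S:\omega(B,C+s)<\omega(P)\}.$$

*Observation 2.2* (Observation 4.5 in [9]). A basis $P=(B,C)$ of $(X,Y)$ has value $\omega(X,Y)$ and has no violator in $X\cup Y$.

This holds because every pair lying between $P$ and $(X,Y)$ has value between $\omega(B,Y)$ and $\omega(X,C)$, both of which equal $\omega(X,Y)$.

An algorithm is given $k_D$, $k_S$, and two primitives. A *violation test* takes a basis of a subproblem and an element, and tells whether the element violates the basis. A *basis computation* takes a pair with at most $k_D+1$ demand elements and $k_S+1$ supply elements, and returns a basis of it. As in the implementation in [9, section 7], we let it return the value too. Values are compared in constant time.

*Remark 2.3.* In [9], $\omega(\emptyset,\emptyset)$ is left undefined, and any value may be assigned to it. Infeasible sets (dually, unbounded sets) are omitted there when the dimension is counted, which changes it by at most one. Two further points deserve comment.

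First, the definition in [9] exempts the value $-\infty$ (dually, $\infty$) from locality, but the analysis uses (2.1) without exemption. This is necessary: otherwise the value could be $-\infty$ on every set that does not contain one hidden set of $k_D$ elements.

Second, the dimension in [9] is defined through $\omega(\cdot,S)$ and $\omega(D,\cdot)$ alone, but is applied to sampled subproblems (see Lemma 5.3 there). This is also necessary, even under the VC. Let $n=m$, and hide sets $B^*\subseteq D$ and $C^*\subseteq S$ of a fixed size $j\ge2$. Give the elements distinct powers of two as weights $w$, and let the integer $M$ exceed the total weight. Put

$$\omega(X,Y)=\begin{cases}M(|X\cap B^*|-|Y\cap C^*|)&\text{if }B^*\subseteq X\text{ or }C^*\subseteq Y,\\ w(X)-w(Y)+\frac12&\text{otherwise.}\end{cases}$$

Both monotonicity conditions hold. Nested pairs of equal value have equal violators, so locality and the VC hold. The functions $\omega(\cdot,S)$ and $\omega(D,\cdot)$ have dimension $j$. Yet a pair of bounded size reveals nothing unless it contains a hidden set, so finding the basis $(B^*,C^*)$ takes $\Omega(n^j)$ such queries.

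### 2.2. Sharir and Welzl's algorithm on small instances.

Put $a=10(k+1)$ and $N_0=a^{12}$. We solve instances of size at most $N_0$ by nesting two copies of the algorithm of [17], with the analysis of [14]. Subexponential bounds without basis regularity go back to Gärtner [7]. With our primitives it is enough to pad the bases, and we include the argument for completeness.

LEMMA 2.4. *If $N\le N_0$, the value and a basis of $(D,S)$ can be found with an expected number $e^{O(\sqrt{k\log k})}$ of basis computations and other steps, and no violation tests.*

*Proof.* First let $\alpha$ be LP-type of dimension at most $\delta\le k$, on at most $N_0$ elements. Suppose that we can evaluate $\alpha$ on sets of size at most $\delta+1$. For $A\subseteq G$ with $|A|=\delta$, define Facet$(G,A)$ as follows.

1. If $G=A$, return $A$.
2. Choose $h\in G\setminus A$ uniformly, and let $A':=\text{Facet}(G-h,A)$.
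3. If $\alpha(A'+h)=\alpha(A')$, return $A'$.
4. Find a $\delta$-element set $A''\subseteq A'+h$ with value $\alpha(A'+h)$, and return Facet$(G,A'')$.

Each recursive call either shrinks $G$ or increases $\alpha(A)$, so the procedure terminates. By locality, its output has value $\alpha(G)$. A call makes $O(\delta)$ evaluations of its own.

Call $e\in G$ *extreme* if $\alpha(G-e)<\alpha(G)$, and *enforced* if $\alpha(G-e)<\alpha(A)$. Extreme elements lie in every basis of $G$, so there are at most $\delta$ of them. Enforced elements are extreme, lie in $A$, and stay enforced in both recursive calls.

Let $\varphi(j,t)$ be the largest expected number of leaves of the recursion when $|G|=\delta+t$ and at least $\delta-j$ elements are enforced. Step 4 is reached only if $h$ is extreme. List the extreme elements $h_1,h_2,\dots$ of $G\setminus A$ by nondecreasing $\alpha(G-h_i)$. There are at most $\min\{j,t\}$ of them. If $h=h_i$, then $\alpha(A'')>\alpha(G-h_i)$, so $h_1,\dots,h_i$ become enforced. Hence $\varphi(j,0)\le1$ and

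$$\varphi(j,t)\le\varphi(j,t-1)+\frac1t\sum_{i=1}^{\min\{j,t\}}\varphi(j-i,t).$$

Let $x=\sqrt{(\ln k)/k}$ and $\theta_u=\frac1u\sum_{i=1}^u(1+x)^{-i}$. Induction on $t$ and $j$ gives

$$\varphi(j,t)\le(1+x)^j\prod_{u=1}^t(1-\theta_u)^{-1}.$$

We have $\theta_u\le\min\{1/(1+x),1/(xu)\}$. So the $u$th factor is at most $2/x$ for $u\le2/x$, and at most $e^{2/(xu)}$ for larger $u$. Therefore

$$\ln\varphi(j,t)\le xk+\frac2x\Big(\ln\frac2x+1+\ln N_0\Big)=O(\sqrt{k\log k}).$$

The number of calls is at most $N_0+1$ times the number of leaves.

To compute $\omega(X,Y)$, apply this procedure to $\omega(\cdot,Y)$. Compute each value $\omega(A,Y)$ that it requests by applying the procedure to $\omega(A,\cdot)$. (A set with at most $\delta$ elements is evaluated directly.) The inner evaluations are basis computations, and the two bounds multiply. Finally, $N$ further value computations produce a basis, by trying to delete each element in turn while the other side is kept whole. ∎

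## 3. DLP-type problems without the violation condition.

Write $\lambda^*=\omega(D,S)$. Clarkson's analysis rests on the fact that every nonempty set of violators meets a fixed optimal basis. Without the VC, a subproblem may have value $\lambda^*$ and a basis all of whose violators lie outside the optimal basis. We therefore measure progress against two sets that are chosen only after all iterations have ended.

LEMMA 3.1. *Let $P=(B,C)$ be a pair. If $Z\subseteq D$ contains no violator of $P$, then $\omega(Z,Y)\le\omega(P)$ for every $Y\supseteq C$. If $Z'\subseteq S$ contains no violator of $P$, then $\omega(X,Z')\ge\omega(P)$ for every $X\supseteq B$.*

*Proof.* By (2.1), $\omega(B\cup Z,C)=\omega(P)$. Monotonicity gives $\omega(Z,Y)\le\omega(B\cup Z,C)$. The second statement is dual. ∎

Call $(X,Y)$ a *core* if $\omega(X,S)=\lambda^*=\omega(D,Y)$.

LEMMA 3.2. *Let $P_1,\dots,P_{k+1}$ be pairs such that no element violates two of them. Then every pair $(X,Y)$ that contains all of them is a core.*

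*Proof.* Let $Z$ be a d-basis of $(D,Y)$, and let $Z'$ be an s-basis of $(X,S)$. Since $|Z\cup Z'|\le k$, some $P_i$ has no violator in $Z\cup Z'$. Lemma 3.1 and monotonicity give

$$\omega(D,Y)=\omega(Z,Y)\le\omega(P_i)\le\omega(X,Z')=\omega(X,S)\le\lambda^*\le\omega(D,Y).$$

Thus equality holds throughout. ∎

A core has value $\lambda^*$, but a basis of a core need not be a basis of $(D,S)$. To extract one, we must decide whether $\omega(D,T)=\lambda^*$ for various sets $T\subseteq S$. The next lemma shows that one scan of $D$ is enough for each decision.

LEMMA 3.3. *Suppose that $\omega(X,S)=\lambda^*$. Let $P=(B,C)$ be a basis of a pair $(X,Y)$ of value $\lambda^*$, and put $X^+=X\cup V_D(P)$. For every $T$ with $C\subseteq T\subseteq S$,*

$$\omega(D,T)=\lambda^*\iff\omega(X^+,T)=\lambda^*.$$

*Proof.* We have $\lambda^*=\omega(X,S)\le\omega(X,T)\le\omega(X,C)=\lambda^*$. Hence

$$\lambda^*=\omega(X,T)\le\omega(X^+,T)\le\omega(D,T),$$

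which proves the forward implication.

Now suppose that $\omega(D,T)>\lambda^*$. By (2.1), some $d\in D$ has $\omega(X+d,T)>\lambda^*$. Since $C\subseteq T$,

$$\omega(X+d,C)>\lambda^*=\omega(X,C)=\omega(B,C).$$

Locality of $\omega(\cdot,C)$ gives $d\in V_D(P)$. Therefore $\omega(X^+,T)\ge\omega(X+d,T)>\lambda^*$. ∎

## 4. A DLP-type algorithm.

Function Solve returns a basis together with its value. A *scan* computes $V_D(P)$ or $V_S(P)$ by violation tests. Within a call, the symbols $D$, $S$, $N$, and $\lambda^*$ refer to the input of that call.

**Function Solve$(D,S)$**

1. If $N\le N_0$, use Lemma 2.4 and return.
2. Draw $\lceil N^{2/3}\rceil$ elements of $D\cup S$ independently and uniformly. Let $(X,Y)$ be the pair that they form.
3. Repeat $k+1$ times:
   - (a) $P:=\text{Solve}(X,Y)$.
   - (b) $X:=X\cup V_D(P)$ and $Y:=Y\cup V_S(P)$.
4. Obtain $(C,\lambda)$ from Extract$(X,Y)$, and obtain $B$ from its dual. Return $(B,C)$ and $\lambda$.

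**Function Extract$(X,Y)$**

1. $P=(B,C):=\text{Solve}(X,Y)$ and $\lambda:=\omega(P)$.
2. $(B',C'):=\text{Solve}(X\cup V_D(P),Y)$ and $T:=C\cup C'$.
3. For each $s\in C\cup C'$ in turn:
   - (a) $P':=\text{Solve}(X,T-s)$.
   - (b) If $\omega(P')=\lambda$ and Solve$(X\cup V_D(P'),T-s)$ returns the value $\lambda$, set $T:=T-s$.
4. Return $(T,\lambda)$.

We add one rule. If a scan in step 3 or 4 of Solve finds more than $N^{2/3}$ violators, the current *attempt* is abandoned and this call of Solve restarts from step 2.

LEMMA 4.1. *If the recursive calls are correct, a completed attempt returns a basis of $(D,S)$ and the value $\lambda^*$.*

*Proof.* The violators of each basis found in step 3 of Solve are added to $(X,Y)$. By Observation 2.2, they violate none of the later bases. By Lemma 3.2, the final pair $(X,Y)$ is a core. In particular, $\omega(X',Y)=\lambda^*$ for every $X'\supseteq X$, and so $\lambda=\lambda^*$.

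Consider step 2 of Extract, and put $X^+=X\cup V_D(P)$. Then

$$\lambda^*=\omega(X,S)\le\omega(X^+,T)\le\omega(X^+,C')=\omega(X^+,Y)=\lambda^*.$$

Since $T\supseteq C$, Lemma 3.3 gives $\omega(D,T)=\lambda^*$.

Step 3 of Extract deletes $s$ exactly when $\omega(D,T-s)=\lambda^*$. Indeed, if $\omega(P')\ne\lambda^*$, then $\omega(D,T-s)\ge\omega(X,T-s)>\lambda^*$. Otherwise Lemma 3.3 applies to the basis $P'$ and the set $T-s$. By monotonicity, an element that cannot be deleted at its turn cannot be deleted later. So the final $T$ is an s-basis of $(D,S)$. Dually, $B$ is a d-basis. ∎

We now bound the cost for $N>N_0$. Note that $a<N^{1/12}$.

*Number of attempts.* Whenever $V_D(P)$ is scanned, $P$ is a basis of a pair that contains all the sampled demand elements. Thus $V_D(P)$ misses the sample. The same holds for every scanned $V_S(P)$.

We apply the usual $\varepsilon$-net argument [10]. A basis has at most $k$ elements, so at most $2(N+1)^k$ sets can arise in this way. A fixed set with more than $N^{2/3}$ elements misses the sample with probability at most $e^{-N^{1/3}}$. Also $k\ln(N+1)\le\frac1{10}N^{1/12}\cdot4N^{1/4}=0.4N^{1/3}$. An attempt is therefore abandoned with probability at most $2e^{-0.6N^{1/3}}\le1/2$, and the expected number of attempts is at most two.

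*Cost of an attempt.* Since $|C\cup C'|\le2k_S$, the number of recursive calls is at most

$$(k+1)+(2+4k_S)+(2+4k_D)=a/2.$$

The input of each call consists of sampled elements and at most $2(k+1)+1$ sets of violators. Its size is at most $(2k+5)N^{2/3}\le N^{3/4}$. Outside these calls, the number of violation tests is at most

$$(k+1)N+(1+2k_S)n+(1+2k_D)m\le3kN,$$

and the other work is $O(kN)$. These bounds hold for abandoned attempts as well.

*The recursion.* Let $v(N)$ and $z(N)$ be the largest expected numbers of violation tests and of applications of Lemma 2.4, over inputs of size at most $N$. For $N\le N_0$ we have $v(N)=0$ and $z(N)=1$. For larger $N$,

$$v(N)\le6kN+a\,v(N^{3/4}),\qquad z(N)\le a\,z(N^{3/4}).$$

Since $7a\le N^{1/4}$, induction gives $v(N)\le7kN$. Since $a\le N^{1/12}$, it gives $z(N)\le N^{1/3}$. The depth of the recursion is $O(\log\log N)$, so also $z(N)\le(\log N)^{O(\log k)}$. Finally, if $E$ is the bound of Lemma 2.4, then $EN^{1/3}\le N+E^{3/2}$. This establishes our main theorem.

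THEOREM 4.2. *For every $(k_D,k_S)$-dimensional DLP-type problem, with the definitions and primitives of section 2.1, Function Solve returns the value and a basis. In expectation it makes at most $7kN$ violation tests and at most*

$$e^{O(\sqrt{k\log k})}\cdot\min\{N^{1/3},(\log N)^{O(\log k)}\}$$

*basis computations. If both primitives take unit time, its expected running time is $O(kN)+e^{O(\sqrt{k\log k})}$. All implied constants are absolute.*

## 5. Lexicographic-discrete Helly theorems.

Let $U$ be a totally ordered set, such as $\mathbb R^d$ with the lexicographic order. Let $D$ and $S$ be finite families of subsets of $U$. Define $\omega(X,Y)$ to be the least point of $\bigcap X\cap\bigcup Y$, or $\infty$ if this set is empty. We assume that these least points exist.

Say that the *lexicographic-discrete Helly number* is at most $\ell$ if the following holds for all $X\subseteq D$, $Y\subseteq S$, and $u\in U$: whenever every subfamily of $X$ of size at most $\ell$ has a common point in $\bigcup Y$ that is at most $u$, so does $X$.

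COROLLARY 5.1. *If the lexicographic-discrete Helly number is at most a given $\ell\ge1$, then $\omega(D,S)$ and a basis can be found with an expected number $O(\ell N)+e^{O(\sqrt{\ell\log(\ell+1)})}$ of primitive operations.*

*Proof.* The problem is $(\ell,1)$-dimensional by the argument of [9, section 8], which we recall. Monotonicity is clear. The identity $\omega(X,Y)=\min_{s\in Y}\omega(X,\{s\})$ gives locality and dimension at most one on the supply side.

If $F\subseteq G$ and $\omega(F,Y)=\omega(G,Y)=u<\omega(G+h,Y)$, then $u\notin h$, and hence $\omega(F+h,Y)>u$. This is locality of demand.

Suppose that a basis $B$ for $\omega(\cdot,Y)$ has more than $\ell$ members. Let $u$ be the largest value of a subfamily of $B$ of size at most $\ell$. Then $u<\omega(B,Y)$, contradicting the Helly property. Now apply Theorem 4.2. ∎

Thus such a Helly theorem and constant-time primitives yield a linear time algorithm for the natural objective, with no further condition to verify.

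## 6. Solving minimax problems with a small certificate.

Let $f:D\times S\to\Lambda$ be an arbitrary matrix with nonempty row set $D$ and column set $S$. Its entries can be read and compared in constant time. Put

$$\omega(X,Y)=\min_{s\in Y}\max_{d\in X}f(d,s),\qquad\lambda_\kappa=\max_{1\le|B|\le\kappa}\omega(B,S).$$

This $\omega$ need not satisfy locality, and its subproblems may have large bases. We say that $\kappa$ rows *certify the value* if $\lambda_\kappa=\omega(D,S)$. Fix a set $B^*$ of at most $\kappa$ rows that attains $\lambda_\kappa$. Our aim is to find an entry of value at least $\lambda_\kappa$ in every column.

If $N<\kappa^{100}$, or if $N$ is below a suitable absolute constant, we read the whole matrix. We have not optimized the exponent. Otherwise put

$$\gamma=\frac1{16\kappa},\qquad q=\lceil N^{1/4}\rceil,\qquad\varepsilon=N^{-1/5},\qquad r=\lfloor\gamma^{-1}\ln q\rfloor+1.$$

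### 6.1. Two subroutines.

A *threshold* is a condition "$\ge\lambda$" or "$>\lambda$", where $\lambda$ is an entry of $f$. Row $d$ *covers* column $s$ if $f(d,s)$ meets the threshold.

Let $R$ be a nonempty set of rows, and let $Q$ be a multiset of $q$ columns. A *greedy run* repeatedly selects the first row of $R$ that covers at least a fraction $\gamma$ of the still uncovered members of $Q$. It *succeeds* when all of $Q$ is covered, and *fails* if it gets stuck earlier. After $i$ selections at most $(1-\gamma)^iq$ members are uncovered. Hence it selects at most $r$ rows.

**Function Balance$(R,Q)$.** Sort the distinct entries $\mu_1<\dots<\mu_t$ of $f$ on $R\times Q$. The greedy run succeeds for "$\ge\mu_1$" and fails for "$>\mu_t$". It behaves identically for "$>\mu_i$" and "$\ge\mu_{i+1}$". A binary search that keeps one successful and one failing endpoint therefore finds an entry $\lambda$ with success for "$\ge\lambda$" and failure for "$>\lambda$". Return $(\lambda,A,Q')$, where $A$ is the sequence of rows of the successful run and $Q'$ is the nonempty multiset left uncovered by the failed run.

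This takes $O(|R|qr\log N)$ time. For $d\in D$, let $w(d)$ be the fraction of the members $s$ of $Q'$ with $f(d,s)>\lambda$. Since the run failed,

$$w(d)<\gamma\quad\text{for all }d\in R. \tag{6.1}$$

**Function Test$(d)$.** For $j=1,\dots,\lceil\log_2q\rceil$, draw $2^{j+4}\kappa$ fresh independent uniform members $s$ of $Q'$. Stop and reject if fewer than $2^{j+2}$ of them satisfy $f(d,s)>\lambda$. If $d$ passes all these steps, compute $w(d)$ exactly, and accept if and only if $w(d)\ge\gamma$.

LEMMA 6.1. *Test$(d)$ always takes $O(\kappa q)$ time. If $w(d)<\gamma$, it rejects in expected time $O(\kappa)$. If $w(d)\ge1/(2\kappa)$, it accepts with probability at least $1/2$.*

*Proof.* The first statement is a geometric sum.

If $w(d)<\gamma$, the count in step $j$ has mean less than $2^j$. By Markov's inequality, the step is passed with probability at most $1/4$. The expected time is thus $O(\sum_j4^{-j}2^j\kappa+q^{-2}q)=O(\kappa)$.

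If $w(d)\ge1/(2\kappa)$, the count has mean $\mu\ge2^{j+3}$ and variance at most $\mu$. By Chebyshev's inequality, step $j$ rejects with probability at most $4/\mu\le2^{-j-1}$. These bounds add up to at most $1/2$. ∎

### 6.2. A linear time algorithm.

The following function shrinks a nonempty set $S'$ of remaining columns.

**Function Stage$(S')$**

1. Form $Q$ by $q$ uniform draws from $S'$, and form $R$ by $\lceil N^{3/5}\rceil$ uniform draws from $D$. All draws are independent.
2. Repeat for $400\kappa$ rounds:
   - (a) $(\lambda,A,Q'):=\text{Balance}(R,Q)$.
   - (b) Draw $s_0$ uniformly from $Q'$.
   - (c) Run Test$(d)$ for each $d\in D$ with $f(d,s_0)>\lambda$. Add the accepted rows to $R$.
3. Take $(\lambda,A)$ from a round with the largest $\lambda$. For each $s\in S'$, read its entries in the rows of $A$ in order, and delete $s$ as soon as an entry at least $\lambda$ is found.
4. Return $\lambda$ and the remaining columns.

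LEMMA 6.2. *With probability at least $0.99$, the returned $\lambda$ is at least $\lambda_\kappa$.*

*Proof.* Call a round *low* if it has $\lambda<\lambda_\kappa$. In a low round, $B^*$ covers all of $Q'$ under the threshold "$>\lambda$". The rows $b\in B^*$ with $w(b)<1/(2\kappa)$ together cover less than half of $Q'$. So with probability at least $1/2$, the column $s_0$ is covered by some $b\in B^*$ with $w(b)\ge1/(2\kappa)$. This row is outside $R$ by (6.1), and it is accepted with probability at least $1/2$.

Thus, whatever the earlier history, a low round adds a new member of $B^*$ to $R$ with probability at least $1/4$. There can be at most $\kappa$ such additions, so the expected number of low rounds is at most $4\kappa$. By Markov's inequality, all $400\kappa$ rounds are low with probability at most $0.01$. ∎

Call the samples of step 1 *good* if the following hold for every threshold and every set $F$ of at most $r$ rows.

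- (G1) If $F$ leaves a fraction $u\ge\varepsilon$ of $S'$ uncovered, then it leaves at least a fraction $u/2$ of $Q$ uncovered.
- (G2) Suppose that $F$ leaves a nonempty part of $Q$ uncovered, and that more than $N^{3/5}$ rows of $D$ each cover at least a fraction $\gamma$ of this part. Then one of these rows lies in the initial $R$.

LEMMA 6.3. *The samples are good with probability at least $0.99$. For any good samples, Stage takes expected time $O(\kappa N)$ and leaves fewer than $\varepsilon|S'|$ columns.*

*Proof.* The threshold and $F$ can be chosen in at most $N^2(N+1)^r=\exp(O(N^{1/100}\log^2N))$ ways. For one choice, Chernoff's bound shows that (G1) fails with probability at most $e^{-\varepsilon q/8}\le e^{-N^{1/20}/8}$. Given $Q$, condition (G2) fails with probability at most $(1-N^{-2/5})^{N^{3/5}}\le e^{-N^{1/5}}$. A union bound proves the first statement for large $N$.

Fix good samples. Apply (G2) to the rows selected by the failed run of a round. By (6.1), at most $N^{3/5}$ rows have $w(d)\ge\gamma$ in that round. Only these can be accepted, so $|R|=O(\kappa N^{3/5})$ throughout. The costs of one round are as follows.

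- Balance takes $O(\kappa^2N^{17/20}\log^2N)=O(N)$ time.
- Reading column $s_0$ takes $O(N)$ time.
- Testing rows with $w(d)\ge\gamma$ takes $O(N^{3/5}\kappa q)=O(N)$ time.
- Any other row is tested with probability $w(d)<\gamma$, at an expected cost of $O(\kappa)$. It therefore contributes $O(1)$ in expectation.

So step 2 takes expected time $O(\kappa N)$.

In step 3, the first $i$ rows of $A$ leave at most a fraction $(1-\gamma)^i$ of $Q$ uncovered. By (G1), they leave at most a fraction $\max\{\varepsilon,2(1-\gamma)^i\}$ of $S'$ uncovered. Summing over $i$, we see that step 3 reads at most $|S'|(\varepsilon r+2/\gamma)=O(\kappa N)$ entries. The whole sequence $A$ covers $Q$, so by (G1) fewer than $\varepsilon|S'|$ columns remain. ∎

THEOREM 6.4. *Given any matrix $f$ and an integer $\kappa\ge1$, one can compute in time $O(\kappa N+\kappa^{O(1)})$ a value $L\in\Lambda\cup\{-\infty\}$ such that $L\le\omega(D,S)$ always, and $L\ge\lambda_\kappa$ with probability at least $2/3$. In particular, if $\kappa$ rows certify the value, then $L=\omega(D,S)$ with probability at least $2/3$.*

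*Proof.* Starting with $S'=S$, run Stage until no column remains, but at most five times. If all columns are deleted, let $L$ be the least of the returned values. Otherwise let $L=-\infty$. Every deleted column has an entry at least $L$, so $L\le\omega(D,S)$.

With probability at least $0.9$, all the stages have good samples and return values at least $\lambda_\kappa$. In that event no column remains, since $\varepsilon^5m<1$.

The expected time spent in stages with good samples is $O(\kappa N)$. Stop the algorithm, with output $-\infty$, once it has run for ten times this bound. By Markov's inequality, this lowers the success probability by at most $0.1$. ∎

Finding an optimal column requires a stronger certificate, since locating a nonstrict saddlepoint takes quadratic time even with randomization [5]. Fix a linear order on $S$ that can be evaluated in constant time.

THEOREM 6.5. *Let $\kappa$ be the least size of a nonempty $B\subseteq D$ such that $(B,S)$ and $(D,S)$ have the same value and the same first optimal column. A Las Vegas algorithm that is not given $\kappa$ finds this value and column in expected time $O(\kappa N+\kappa^{O(1)})$.*

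*Proof.* Replace $f(d,s)$ by $(f(d,s),s)$, ordered lexicographically. The value of the new matrix is the pair that we seek, and $\kappa$ rows certify it.

Write the time bound of Theorem 6.4 as $O(\kappa N+\kappa^c)$, with an integer $c\ge1$. For $i=0,1,\dots$, run that algorithm $c$ times with parameter $2^i$. For each output $(\lambda,s)$, read column $s$, and stop if $\max_df(d,s)=\lambda$. Such an output is both a lower bound and an attained value, so it is correct. Conversely, the correct output passes the check.

Once $2^i\ge\kappa$, an iteration fails with probability at most $3^{-c}$. The bound on its cost grows by a factor of at most $2^c$ per iteration. The expected costs therefore form a convergent geometric series. ∎

Say that a family of sets has *Helly number at most $\ell$* if every subfamily with empty intersection contains at most $\ell$ sets with empty intersection.

COROLLARY 6.6. *Let $\ell\ge1$ be given. Suppose that for every $\lambda$ the sets $\{s\in S:f(d,s)\le\lambda\}$, $d\in D$, have Helly number at most $\ell$. Then $\omega(D,S)$ can be computed with probability at least $2/3$ in time $O(\ell N+\ell^{O(1)})$. If the hypothesis also holds with $S$ replaced by each of its initial segments, then an optimal column can be found without error in the same expected time.*

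*Proof.* Let $\lambda$ be the largest entry below $\omega(D,S)$. (If there is none, any row certifies the value.) The sets at level $\lambda$ have empty intersection, so at most $\ell$ of them do. Their rows certify the value, and Theorem 6.4 applies.

Under the second hypothesis, consider the sets at level $\omega(D,S)$, restricted to the columns that precede the first optimal one. They have empty intersection, so at most $\ell$ further rows exclude all these columns. Theorem 6.5 applies with $\kappa\le2\ell$. ∎

In particular, let $D$ be a family of sets, and put $f(d,s)=0$ for $s\in d$ and $f(d,s)=1$ otherwise. A bounded Helly number over the finite set $S$ then gives a linear time test, with one-sided error, of whether $S\cap\bigcap D$ is empty. It uses membership queries only, and needs no lexicographic version of the Helly theorem.

## 7. Lower bounds.

Both bounds follow from standard hiding arguments. The second is analogous to the cover verification bound in [11].

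PROPOSITION 7.1. *Let $k_D\le n/2$. Consider a Las Vegas algorithm that computes the value of every $(k_D,k_S)$-dimensional DLP-type problem. On some input, the expected number $v$ of violation tests and the expected number $p$ of distinct pairs given to the primitives satisfy*

$$v+k_D(k_D+1)p\ge k_D(n/4-1).$$

*The dual statement holds for $k_S$ and $m$.*

*Proof.* Put $\delta=k_D$. Choose distinct $x_1,\dots,x_\delta\in D$ and a bit $b$ uniformly at random. Let $\omega(X,Y)$ be the length of the longest prefix of this sequence that lies in $X$, increased by $b$ if that length is $\delta$. This is a $(\delta,1)$-dimensional problem. To learn $b$, the algorithm must make a query that involves the whole sequence.

Answer its queries by asking questions of the form "is $d=x_i$?", where $i$ is the first index not yet identified. Ask about each demand element of the current query that has not been tried for this $i$. After a positive answer, increase $i$ and start again. When no question is left, the prefix contained in the query is known.

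Members of the pairs account for at most $(\delta+1)p$ questions per index, in expectation. The tested elements account for at most $v+\delta$ questions in total. On the other hand, when index $i$ is reached, $x_i$ is uniform among more than $n/2$ candidates. Identifying it takes at least $n/4$ questions in expectation. Comparing the two counts proves the inequality on average, and hence on some input. ∎

For $n=\Theta(m)$, an algorithm therefore needs either $\Omega(kN)$ violation tests or $\Omega(N/k)$ distinct pairs, once $N$ is large compared with $k$.

PROPOSITION 7.2. *Let $\kappa\le\min\{n,m\}$. Suppose that an algorithm computes $\omega(D,S)$ with probability at least $2/3$ for every $0/1$ matrix whose value is certified by $\kappa$ rows. Then it reads $\Omega(\kappa N)$ entries in the worst case.*

*Proof.* Take a block with $g$ rows and $h$ columns, where $(g,h)$ is either $(\kappa,m)$ or $(n,\kappa)$. Complete it with rows of zeros in the first case, and with columns of ones in the second. In each column of the block, place a single 1 in an independent uniform row. The value is 1, and $\kappa$ rows certify it. Erasing the 1 from a uniformly chosen column of the block makes the value 0, which any row certifies.

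Suppose that the algorithm reads at most $gh/100$ entries, and run it on the first matrix. At most $h/10$ columns of the block receive more than $g/10$ probes. In each of its columns, the 1 is among the first $\lfloor g/10\rfloor$ probes with probability at most $1/10$. So the algorithm finds at most $h/5$ of the ones of the block in expectation. Its runs on the two matrices therefore differ with probability at most $1/5$, whereas correctness requires at least $1/3$. Hence it needs more than $\kappa\max\{n,m\}/100$ probes. ∎
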